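# Minimax Dynamic Regret for Every Monotone Switching Cost, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in $\mathbb R^d$ where a move of length $s$ costs $c(s)$, for an arbitrary nondecreasing function $c$. This includes indicator costs, norm costs, hard ramp limits and their sums. We determine the minimax dynamic regret up to a factor $O(\log^2T)$, uniformly in the cost $c$, the dimension $d$, the horizon $T$ and the comparator path length $P_T$. One polynomial-time algorithm attains this rate on every time interval, for nonsmooth losses and without knowing $P_T$. For a unit indicator cost and $1+P_T\le T$, the rate is
$$\tilde\Theta\Big(\min\Big\{d^{1/4}\sqrt{T(1+P_T)},\ T^{2/3}(1+P_T)^{1/3}\Big\}\Big).$$
This answers a question of Mhaisen and Iosifidis in every dimension. The base learner moves twice per block of rounds. It first moves to a smoothed Steiner point of the work function, and later, at a hidden random round, extrapolates a single step of that point. We show that the slack in Jensen's inequality pays for the extrapolation error.

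## 1 Introduction

In Online Convex Optimization (OCO), a learner commits to $x_t\in\mathcal X$ and then sees a convex loss $f_t$. Its *dynamic regret* is its excess loss over a moving comparator $u_1,\dots,u_T$. When the learner also pays the distance between consecutive actions, the optimal rate is $\sqrt{T(1+P_T)}$, where $P_T$ is the comparator's path length [3, 4]. Gradient methods attain it by making a small move in every round.

Many systems cannot operate in this way. A redeployment carries a fixed charge, which favors rare and long moves. A ramp limit forbids long moves. A system subject to both needs moves that are rare and short, and its switching cost is neither convex nor concave.

Mhaisen and Iosifidis [1] began the study of dynamic regret in OCO under a fixed charge, or *indicator cost*. For smooth losses they obtain $\tilde O(\min\{\sqrt{T(1+S_T)},\,T^{2/3}(1+P_T)^{1/3}\})$, where $S_T$ counts comparator changes and the constants grow with $d$. They ask whether $\tilde O(\sqrt{T(1+P_T)})$ is possible. They also observe that controlling the indicator cost controls the norm cost, while the converse fails.

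This leads to a broader question: *how does the optimal dynamic regret depend on the way movement is charged, and can it be attained efficiently?* We answer both parts for every nondecreasing function of the distance moved. The answer has a single threshold. Small moves can be merged into rare moves of any length up to $d^{-1/2}$, at only a logarithmic cost in regret. Merging them into moves of length $s>d^{-1/2}$ costs order $s$ per round.

### 1.1 Contributions

Let $T\ge2$ and $L\doteq\ln(3T)$. Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $C$ denotes absolute constants.

**Assumption 1.** The set $\mathcal X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$.

**Assumption 2.** The losses $f_t:\mathcal X\to\mathbb R$ are convex and $1$-Lipschitz. They are fixed in advance, and $f_t$ is revealed after round $t$.

**Assumption 3.** The known switching cost $c:[0,\infty)\to[0,\infty]$ is nondecreasing, and $c(0)=0$.

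For radius $R$ and Lipschitz constant $G$, replace $c(s)$ by $c(Rs)/(GR)$, divide path lengths by $R$, and multiply the bounds by $GR$.

*Polynomial time* means $\mathrm{poly}(d,T)$ arithmetic operations, random samples and oracle calls. The oracles return projections onto $\mathcal X$, values of $c$, and values and subgradients (of norm at most one) of past losses.

For an interval $I=[t_1,t_2]\subseteq[T]$ and comparators $u_t\in\mathcal X$, define
$$\mathcal R^c_I\doteq\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)+\sum_{t=t_1+1}^{t_2}c(\|x_t-x_{t-1}\|),\qquad P_I\doteq\sum_{t=t_1+1}^{t_2}\|u_t-u_{t-1}\|.$$
We write $\mathcal R^0_I$ for the first sum in $\mathcal R^c_I$, and use the subscript $T$ when $I=[T]$. The optimal rate will be
$$\mathcal B(n,P)\doteq\min\Big\{n,\ \inf_{0<\eta\le s\le1}\Big[\frac{1+P}{\eta}+n\,\pi(\eta,s)\Big]\Big\},\qquad \pi(\eta,s)\doteq\eta+\frac\eta s\,c(s)+s\,\mathbf 1\{s>d^{-1/2}\}.\tag{1}$$
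Here $\pi(\eta,s)$ is the per-round price of travelling at speed $\eta$ in moves of length $s$.

**Rare and short moves.** We give a polynomial-time learner that moves at most twice per block of $k$ rounds, by at most $4k\eta$ each time. Both restrictions hold surely, and
$$\mathbb E[\mathcal R^0_T]\le\tilde O\big((\eta^{-1}+k\sqrt d)(1+P_T)+\eta T\big).\tag{Theorem 2}$$

**A lower bound for every cost.** On the unit ball, every algorithm can be forced to incur $\mathbb E[\mathcal R^c_T]\ge\mathcal B(T,P)/768$ with $P_T\le P$ (Theorem 5).

**A matching, strongly adaptive upper bound.** One polynomial-time algorithm satisfies, for all intervals and comparators,
$$\mathbb E[\mathcal R^c_I]\le CL^2\,\mathcal B(|I|,P_I).\tag{Theorem 8}$$

**Indicator costs in every dimension.** The rate $\tilde O(\sqrt{T(1+P_T)})$ is attainable, with the optimal dimension factor $d^{1/4}$. It is not attainable uniformly in $d$: the rate $T^{2/3}(1+P_T)^{1/3}$ is optimal once $d\ge(T/(1+P_T))^{2/3}$ (Corollary 9).

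**Limitation.** A factor $L^2$ separates the bounds. The running time is a polynomial of high degree, and the algorithm revisits past losses. Regret is bounded in expectation against an oblivious adversary. Particular domains may admit smaller regret than the ball.

### 1.2 Overview of the approach

**Base layer.** Minimizing the work function under a Gaussian perturbation gives a random point with low dynamic regret. Its mean $a_t$ has even smaller loss, by a Jensen gap $b_t\ge0$, but it moves in every round. In each block of $k$ rounds, we keep one random increment of $a_t$, multiply it by $k$, and discard the others. The resulting action is unbiased for $a_t$, so only the nonlinear part of the loss can penalize it.

The main step bounds this penalty by $\sum_tb_t$. Linear parts of the losses merely shift the Gaussian. Extrapolating such a shift gives a mild reweighting of the perturbed minimizers, which costs a fraction of the Jensen gap. Nonlinear parts move the mean by an amount that is itself controlled by the Jensen gaps. Both statements hold when the noise has size about $k$ per coordinate, hence norm about $k\sqrt d$. This is the source of the threshold in (1).

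**Meta layer.** We run one base learner per dyadic speed and merge them from slowest to fastest. Sampling a learner would create long moves, while averaging the learners would create frequent ones. We use random interpolation weights that change in small steps, and that are usually exactly zero when their mean is small.

## 2 The extrapolated Steiner base learner

**Setup.** Fix a block length $k\in[T]$ and a step size $\eta\in[\frac1{8T},1]$. Put
$$\ell\doteq4\sqrt L,\qquad\delta\doteq e^{-\ell^2/4}=(3T)^{-4},\qquad\sigma\doteq20k\ell,\qquad\Lambda\doteq\eta^{-1}+\sigma(\sqrt d+\ell).$$

**Minimizers and their centers.** For a convex Lipschitz function $V$ on $\mathcal X$, let
$$\phi_V(p)\doteq\min_{x\in\mathcal X}\Big\{V(x)+\frac{\|x\|^2}{2\eta}+\langle p,x\rangle\Big\},$$
and let $x_V(p)$ be the unique minimizer. With $p\sim\mathcal N(0,\sigma^2I_d)$, define the *potential* and the *center* of $V$ by
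$$\Phi(V)\doteq\mathbb E_p[\phi_V(p)],\qquad a(V)\doteq\mathbb E_p[x_V(p)]\in\mathcal X.$$
The center is a regularized Gaussian version of Sellke's functional Steiner point [10].

> **Algorithm 1: Extrapolated Steiner learner**
>
> Prepend a uniformly random number in $\{0,\dots,k-1\}$ of fictitious rounds with zero loss. Split time into blocks of $k$ rounds, and set $W_1\doteq0$. In block $n$, renumber the losses as $f_1,\dots,f_k$, and write
> $$V_j\doteq W_n+\sum_{i<j}f_i,\qquad a_j\doteq a(V_j)\qquad(1\le j\le k+1).$$
>
> 1. Draw a hidden round $\iota$ uniformly from $[k]$.
> 2. In round $j$ of the block, play $\Pi(y_j)$, where $y_j\doteq a_1+k(a_{\iota+1}-a_\iota)\mathbf 1\{j>\iota\}$.
> 3. After the block, set $W_{n+1}(x)\doteq\min_{y\in\mathcal X}\{V_{k+1}(y)+\Lambda\|x-y\|\}$.

Step 2 uses only losses already revealed. Each work function $W_n$ is convex and $\Lambda$-Lipschitz, and does not depend on the hidden rounds.

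**Regret guarantees.** The key lemma says that two moves per block do essentially as well as a perturbed leader updated in every round.

**Lemma 1 (Extrapolation).** *In each complete block,*
$$\sum_{j=1}^k\mathbb E_\iota\big[f_j(\Pi(y_j))\big]\le\sum_{j=1}^k\mathbb E_p\big[f_j(x_{V_j}(p))\big]+40k^3\delta.$$

**Theorem 2 (Dynamic regret of the base learner).** *Algorithm 1 has a polynomial-time implementation that moves only in rounds $1$ and $\iota+1$ of a block, and never by more than $4k\eta$. For every interval $I$ and every comparator sequence, it satisfies*
$$\mathbb E[\mathcal R^0_I]\le5\Lambda(1+P_I)+2\eta|I|.$$

The number of moves is at most $2T/k+4\le6T/k$. Taking $k=\lceil6T/S\rceil$ and $\eta=\min\{1,\sqrt{(1+P)/T}\}$ gives the following.

**Corollary 3 (Hard switching budget).** *Given $6\le S\le T$ and $P\ge0$, a polynomial-time learner that never makes more than $S$ moves satisfies, whenever $P_T\le P$,*
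$$\mathbb E[\mathcal R^0_T]\le C\Big(\sqrt{T(1+P)}+\sqrt{(d+L)L}\;\frac{T(1+P)}S\Big).$$

Call a learner *$(k,s)$-lazy* if it has the following three properties:

- Every move has length at most $s/2$.
- Any $k$ consecutive rounds contain at most four moves.
- In each round, it moves with probability at most $2/k$.

**Corollary 4 (A learner for each speed and move length).** *Let $\eta\le s$ be powers of two in $[1/T,1]$. There is a polynomial-time $(s/\eta,s)$-lazy learner such that, for all intervals and comparators,*
$$\mathbb E[\mathcal R^0_I]\le C\Big(\frac{L(1+P_I)}\eta+|I|\,\pi(\eta,s)\Big).$$

No algorithm can substantially improve on the best of these learners, even by mixing moves of different lengths.

**Theorem 5 (Lower bound).** *Let $\mathcal X$ be the unit ball. For every $c,d,T$, every $P\ge0$ and every randomized learner, there are fixed losses and comparators with $P_T\le P$ such that*
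$$\mathbb E[\mathcal R^c_T]\ge\mathcal B(T,P)/768.$$
*The same holds with affine losses on a suitable convex body inside the ball.*

## 3 Meta-learning framework

**Dyadic levels.** For each power of two $\eta\in[1/T,1]$, choose a power of two $s\in[\eta,1]$ minimizing $\pi(\eta,s)$. Keep the pair if this minimum is at most $1$. List the retained pairs as $(\eta_i,s_i)$ with $\eta_1<\dots<\eta_N$, so that $N\le1+\log_2T$. Put
$$\pi_i\doteq\pi(\eta_i,s_i),\qquad k_i\doteq\frac{s_i}{\eta_i},\qquad\theta_i\doteq\frac{\eta_i}{320N},\qquad\tau_i\doteq\frac{s_i}{4N}.$$
Increasing $\eta$ increases $\pi(\eta,s)$ and shrinks the range of $s$. Hence $\pi_1\le\dots\le\pi_N\le1$. Let $x^i_t$ be the action of the learner of Corollary 4 with parameters $(\eta_i,s_i)$.

**Sparse interpolation weights.** For $v\in(0,1]$ and $U\in[0,1)$, define
$$F(v,U)\doteq\begin{cases}\big(1-\frac U{2v}\big)_+,&v\le\frac12,\\[2pt]1-2(1-v)U,&v\ge\frac12.\end{cases}$$
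For uniform $U$, this variable has mean $v$ and is nonzero with probability at most $2v$.

> **Algorithm 2: Interpolating master**
>
> Let $z^0_t$ be a fixed point of $\mathcal X$. For each level $i$, set $v^i_1=1/T$ and draw independent uniform variables $U_i,U_i'\in[0,1)$ once. In round $t$:
>
> 1. For $i=1,\dots,N$, set
> $$w^i_t=\tau_i\big\lfloor F(v^i_t,U_i)/\tau_i+U_i'\big\rfloor,\qquad z^i_t=(1-w^i_t)z^{i-1}_t+w^i_tx^i_t.$$
> 2. Play $x_t=z^N_t$, observe $f_t$, and pass it to the base learners.
> 3. For each $i$, set $r^i_t=f_t(x^i_t)-f_t(z^{i-1}_t)+17\pi_i$. Let $v^i_{t+1}$ be the projection of $v^i_t(1-\theta_ir^i_t)$ onto $[1/T,1]$.

Since $1/\tau_i$ is an integer, $w^i_t\in[0,1]$. Call level $i$ *active* in round $t$ if $w^i_t\ne w^i_{t-1}$, or if both $w^i_t>0$ and $x^i_t\ne x^i_{t-1}$. The switching cost splits across the active levels, although $c$ need not be subadditive.

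**Lemma 6 (One-step reduction).** *For every $t\ge2$,*
$$c(\|x_t-x_{t-1}\|)\le\sum_{i\text{ active in round }t}c(s_i).$$

For a sequence $z$, write $\mathcal L_I(z)\doteq\sum_{t\in I}f_t(z_t)$. Let $A^i_I$ be $c(s_i)$ times the number of rounds of $I$, other than its first, in which level $i$ is active.

**Lemma 7 (Meta-regret).** *For every level $i$ and interval $I$,*
$$\mathbb E[A^i_I]\le3\pi_i|I|,\tag{2}$$
$$\mathbb E[\mathcal L_I(z^i)+A^i_I]\le\mathbb E[\mathcal L_I(z^{i-1})]+CN/\eta_i,\tag{3}$$
$$\mathbb E[\mathcal L_I(z^i)+A^i_I]\le\mathbb E[\mathcal L_I(x^i)]+C\big(NL/\eta_i+\pi_i|I|\big).\tag{4}$$

The error in (3) does not grow with $|I|$. A fast level therefore costs little when it is not needed.

## 4 Regret guarantees

### 4.1 Every cost on every interval

**Theorem 8 (Minimax dynamic regret).** *Under Assumptions 1–3, Algorithm 2 runs in polynomial time. For every interval $I\subseteq[T]$ and every comparator sequence,*
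$$\mathbb E[\mathcal R^c_I]\le CL^2\,\mathcal B(|I|,P_I).$$

*Proof.* Write $n=|I|$ and $\mathcal B=\mathcal B(n,P_I)$. Lemma 6 and (2) give $\mathbb E[\mathcal R^c_I]\le(2+3N)n$. This suffices if $\mathcal B\ge n/2$.

Otherwise, choose $(\eta,s)$ for which the bracket in (1) is at most $\min\{n/2,2\mathcal B\}$. Then $\eta\ge2/T$ and $\pi(\eta,s)\le1/2$. Rounding $\eta$ and $s$ down to powers of two preserves $\eta\le s$, and at most doubles $1/\eta$ and $\pi$. So some retained level $i$ satisfies
$$(1+P_I)/\eta_i+n\pi_i\le4\mathcal B.$$

By Lemma 6, the master's total cost on $I$ is at most $\mathcal L_I(z^N)+\sum_jA^j_I$. Apply (3) to levels $N,\dots,i+1$, then (4) to level $i$, and (2) to the levels below $i$. Since $\sum_{j>i}1/\eta_j\le1/\eta_i$, and $\pi_j\le\pi_i$ for $j<i$, the expected total cost is at most
$$\mathbb E[\mathcal L_I(x^i)]+C\big(NL/\eta_i+Nn\pi_i\big).$$
Corollary 4 and $N\le CL$ give the regret bound. The master adds $O(N)$ vector operations and loss evaluations per round to the work of its base learners. ∎

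### 4.2 Indicator costs, power costs and ramp limits

Write $\asymp$ for equality up to absolute constant factors.

**Corollary 9 (Explicit rates).** *Let $Q\doteq1+P\le T$.*

*(a) If $c(s)=\lambda s^\alpha$ for $s>0$, with $0\le\alpha\le1$, then*
$$\mathcal B(T,P)\asymp\min\Big\{T,\ \sqrt{QT}+\min\Big\{d^{\frac{1-\alpha}4}\sqrt{\lambda QT},\ (\lambda Q)^{\frac1{3-\alpha}}\,T^{\frac{2-\alpha}{3-\alpha}}\Big\}\Big\}.$$

*(b) If $c=\lambda$ on $(0,\varrho]$ and $c=\infty$ beyond $\varrho$, where $0<\varrho\le d^{-1/2}$, then*
$$\mathcal B(T,P)\asymp\min\Big\{T,\ \sqrt{(1+\lambda/\varrho)QT}+Q/\varrho\Big\}.$$

*Proof.* The minimum over $\eta\le s$ of the bracket in (1) is, up to constants,
$$\sqrt{QT}+\sqrt{QT\,c(s)/s}+Q/s+sT\,\mathbf 1\{s>d^{-1/2}\}.$$
In (b), the best choice is $s=\varrho$.

In (a), let $s_*=(\lambda Q/T)^{1/(3-\alpha)}$. For $s\le d^{-1/2}$, the second term is at least $d^{(1-\alpha)/4}\sqrt{\lambda QT}$. For larger $s$, the second and fourth terms sum to at least $s_*T$. The choices $s=\max\{d^{-1/2},\sqrt{Q/T}\}$ and $s=\max\{s_*,\sqrt{Q/T}\}$ give matching upper bounds. If $s_*>1$, the cap $T$ replaces the latter choice. ∎

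The indicator cost is the case $\alpha=0$, and the norm cost is $\alpha=1$. Since $P_T\le2S_T$, Theorem 8 recovers, up to logarithms, both dynamic regret bounds of [1] and their strongly adaptive bound, without smoothness. For a unit indicator cost, the dimension factor in the square-root bounds falls from $d^{1/2}$ to $d^{1/4}$.

## 5 Related work

**Lazy OCO.** Low-switching perturbed leaders go back to Kalai and Vempala [17]. For convex losses and a static comparator, the works [5, 6, 7] led to the bound $O(\sqrt T+\sqrt d\,T\log T/S)$ of Agarwal et al. [8], with $S$ switches in expectation. These methods, like [1], couple the laws of consecutive actions and resample when a switch occurs. Corollary 3 obtains the same dimension dependence against moving comparators, with a sure budget. Sure budgets for experts are studied in [21]. Against adaptive adversaries, the optimal static rate is $T/\sqrt S$ and batching attains it [9]. We use batching for $s>d^{-1/2}$. Our lower bound combines repeated random losses, as in [6, 21], with the coordinate-by-coordinate cube construction from convex body chasing [19].

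**Moving comparators and switching costs.** Path-length bounds originate in [2, 3]. They were extended to norm costs in [4], to all intervals in [15], and to all intervals with time-varying norm costs in [20]. The closest work is [1], whose question and two-layer design are our starting point. Chains of two-way combiners are used in [14, 15], and our one-sided multiplicative update follows the idea of [16]. Wang et al. [13] approximate the *comparator* by an unbiased, rarely switching sequence, and control the error through smooth surrogate losses. We apply the same importance-weighting idea to the learner's own actions. The error is then measured by the original nonsmooth losses, which is why Lemma 1 is needed.

**Steiner points.** Steiner points were used for nested convex body chasing in [12], and were combined with work functions in [10, 11]. Those papers bound the movement of the point by the increase of a potential, using integration by parts and concentration. Estimate (8) below adapts that argument. The view of an averaged perturbed leader as the gradient of a smoothed potential is developed in [18].

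# Appendix

Appendix A collects facts about perturbed minimizers and Gaussian shifts. Appendix B proves the lower bound. Appendices C and D analyze the base learner and the master. Appendix E gives the polynomial-time implementation.

## A Perturbed minimizers and Gaussian shifts

The objective defining $\phi_V$ is $1/\eta$-strongly convex. By Danskin's theorem, $\phi_V$ is continuously differentiable and $\nabla\phi_V=x_V$.

**Lemma 10.** *Let $V$ be convex and Lipschitz on $\mathcal X$.*

*(a) If $f$ is convex and $1$-Lipschitz, then*
$$\|a(V+f)-a(V)\|\le\eta,\qquad\mathbb E_p[f(x_V(p))]\le\Phi(V+f)-\Phi(V)+\eta.$$

*(b) If $V$ is $(\Lambda+k)$-Lipschitz and $W(x)=\min_{y\in\mathcal X}\{V(y)+\Lambda\|x-y\|\}$, then*
$$\Phi(V)-\Phi(W)\le2k\delta^2,\qquad\|a(V)-a(W)\|\le2\delta^2.$$

*Proof.* (a) Let $x=x_V(p)$ and $x'=x_{V+f}(p)$. Adding the strong convexity inequalities at the two minimizers gives
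$$\|x-x'\|^2/\eta\le f(x)-f(x')\le\|x-x'\|.$$
Thus $\|x-x'\|\le\eta$. Moreover, $\phi_{V+f}(p)\ge\phi_V(p)+f(x')\ge\phi_V(p)+f(x)-\eta$. Take expectations.

(b) We have $V-2k\le W\le V$, so $0\le\phi_V-\phi_W\le2k$. Suppose that $\|p\|\le\sigma(\sqrt d+\ell)$. Then $\psi(x)\doteq\|x\|^2/(2\eta)+\langle p,x\rangle$ is $\Lambda$-Lipschitz on $\mathcal X$, and therefore
$$\phi_W(p)=\min_{x,y\in\mathcal X}\{V(y)+\Lambda\|x-y\|+\psi(x)\}=\min_{y\in\mathcal X}\{V(y)+\psi(y)\}=\phi_V(p).$$
Since $W\le V$ and minimizers are unique, also $x_W(p)=x_V(p)$. By Gaussian concentration, the condition on $p$ fails with probability at most $e^{-\ell^2/2}=\delta^2$. ∎

Let $\gamma_\mu$ denote the density of $\mathcal N(\mu,\sigma^2I_d)$. Integrals without a stated domain are over $\mathbb R^d$.

**Lemma 11.** *If $\|\mu-\mu'\|\le k$ and $\|v\|,\|w\|\le1$, then*
$$\int\Big(|\partial_v\gamma_\mu|-\frac{\gamma_{\mu'}}{10k}\Big)_+\le\delta,\qquad\int\Big(|\partial_v\partial_w\gamma_\mu|-\frac{\gamma_{\mu'}}{100k^2}\Big)_+\le\delta.$$

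*Proof.* Write the integration variable as $\mu+\sigma\xi$, and put $e=(\mu-\mu')/k$. Then
$$\frac{\partial_v\gamma_\mu}{\gamma_\mu}=-\frac{\langle\xi,v\rangle}\sigma,\qquad\frac{\partial_v\partial_w\gamma_\mu}{\gamma_\mu}=\frac{\langle\xi,v\rangle\langle\xi,w\rangle-\langle v,w\rangle}{\sigma^2},\qquad\ln\frac{\gamma_\mu}{\gamma_{\mu'}}=\frac{k\langle\xi,e\rangle}\sigma+\frac{k^2\|e\|^2}{2\sigma^2}.$$
Consider the set where $|\langle\xi,v\rangle|$, $|\langle\xi,w\rangle|$ and $|\langle\xi,e\rangle|$ are all at most $\ell$. On this set $\gamma_\mu\le2\gamma_{\mu'}$. Both integrands vanish there, because $2\ell/\sigma=1/(10k)$ and $2(\ell^2+1)/\sigma^2\le1/(100k^2)$.

The complement has $\gamma_\mu$-probability at most $6e^{-\ell^2/2}=6\delta^2$. Under $\gamma_\mu$, the first two ratios above have second moments at most $\sigma^{-2}$ and $2\sigma^{-4}$. By Cauchy–Schwarz, the integrals over the complement are at most $\sqrt6\,\delta/\sigma$ and $\sqrt{12}\,\delta/\sigma^2$. Both are at most $\delta$. ∎

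## B Lower bound

*Proof of Theorem 5.*

**Step 1: A family of instances.** Take positive integers $E,m,b$ and a real $a>0$ with
$$2(E-1)\le P,\qquad m\le d,\qquad ma^2\le1,\qquad Emb\le T.$$
Put $n=\lfloor T/(Emb)\rfloor$ and $T'=Embn\ge T/2$. Divide the first $T'$ rounds into $E$ epochs, each epoch into $m$ stages, and each stage into $n$ runs of $b$ rounds. All later losses are zero.

Each run receives an independent uniform sign $\zeta$. Throughout a run in stage $i$, the loss is $|x(i)-\zeta a|$, where $x(i)$ is the $i$-th coordinate of $x$.

Within an epoch, the comparator is constant. For $i\le m$, its $i$-th coordinate is $a$ times the majority sign of stage $i$, with ties broken arbitrarily. Its other coordinates are zero, and it stays fixed after the last epoch. It lies in the ball and has path length at most $2(E-1)\le P$. Khintchine's inequality $\mathbb E|\zeta_1+\dots+\zeta_n|\ge\sqrt{n/2}$ bounds its expected loss by $aT'-aT'/\sqrt{2n}$.

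**Step 2: The learner's cost.** During a run in stage $i$, let $\chi_t$ be $x_t(i)$ clipped to $[-a,a]$. The learner's loss is at least $a-\zeta\chi_t$. In the first round of the run, $\chi_t$ is independent of $\zeta$.

A later move of length $r$ changes $\chi_t$ by at most $2\min\{r,a\}$. It affects at most $b-1$ rounds of the run, and costs at least $c(\min\{r,a\})$. Its net benefit is therefore at most
$$\Gamma\doteq\sup_{0\le r\le a}\{2(b-1)r-c(r)\}\ge0.$$
So the learner's expected loss plus switching cost is at least $(a-\Gamma)T'$. Since $n\le T/(Emb)$, some fixed choice of signs satisfies
$$\mathbb E[\mathcal R^c_T]\ge T'\Big(\sqrt{\frac{ma^2\,bE}{2T}}-\Gamma\Big).\tag{5}$$

**Step 3: Choice of parameters.** Write $\mathcal B=\mathcal B(T,P)\le T$ and $E_0=\lfloor P/2\rfloor+1$. Note that $1+P\le3E_0$.

Suppose first that $\mathcal B\le68\sqrt{E_0T}$. Take $m=a=b=1$ and $E=\min\{E_0,T\}$. Then $\Gamma=0$, and (5) is at least $\sqrt{ET/8}\ge\mathcal B/204$.

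Otherwise, take $E=E_0$ and set
$$\epsilon=\frac{\mathcal B}{4T},\qquad\eta=\frac{6E}{\mathcal B},\qquad\kappa=\frac\epsilon\eta=\frac{\mathcal B^2}{24ET}>192,$$
$$a=\max\{d^{-1/2},\epsilon\},\qquad m=\lfloor a^{-2}\rfloor,\qquad b=\lfloor\kappa/192\rfloor.$$
Then $1\le m\le\min\{d,\epsilon^{-2}\}$ and $\frac12\le ma^2\le1$. Also $E/T=2\epsilon^2/(3\kappa)$, which gives $Emb\le T$.

For $s\in[\eta,a]$, definition (1) gives $(1+P)/\eta+T\pi(\eta,s)\ge\mathcal B$. The first term is at most $\mathcal B/2$, so $\pi(\eta,s)\ge2\epsilon$. The indicator term of $\pi(\eta,s)$ is at most $\epsilon$, by the choice of $a$. Hence
$$c(s)\ge(\kappa-1)s\ge2(b-1)s\qquad\text{for all }s\in[\eta,a].$$
Only $r<\eta$ can contribute to $\Gamma$, so $\Gamma\le2b\eta\le\epsilon/96$. Since $b\ge\kappa/384$,
$$\frac{ma^2\,bE}{2T}\ge\frac14\cdot\frac\kappa{384}\cdot\frac{2\epsilon^2}{3\kappa}=\Big(\frac\epsilon{48}\Big)^2.$$
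Thus (5) is at least $T\epsilon/192=\mathcal B/768$.

Finally, the body $\{x:\|x\|\le1,\ |x(i)|\le a\text{ for }i\le m\}$ contains all the comparators, and the losses are affine on it. ∎

## C Proofs for the base learner

Throughout this appendix, condition on the number of fictitious rounds.

### C.1 Proof of Lemma 1

Extend each loss to $\mathbb R^d$ by $f(x)=\min_{y\in\mathcal X}\{f(y)+\|x-y\|\}$. The extension is convex and $1$-Lipschitz. It satisfies $f(\Pi(x))\le f(x)$, since projection does not increase the distance to any point of $\mathcal X$. It therefore suffices to bound $\sum_j\mathbb E_\iota[f_j(y_j)]$.

**Step 1: Removing the linear parts.** Choose $g_j\in\partial f_j(a_j)$ and set
$$h_j(x)\doteq f_j(x)-f_j(a_j)-\langle g_j,x-a_j\rangle.$$
The function $h_j$ is convex, nonnegative and $2$-Lipschitz. It vanishes at $a_j$ and is at most $4$ on $\mathcal X$. Define the Jensen gaps
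$$b_j\doteq\mathbb E_p[h_j(x_{V_j}(p))]=\mathbb E_p[f_j(x_{V_j}(p))]-f_j(a_j),\qquad b\doteq\sum_{j=1}^kb_j.$$
None of these objects depends on $\iota$. Since $\mathbb E_\iota[y_j]=a_1+\sum_{i<j}(a_{i+1}-a_i)=a_j$, we have $\mathbb E_\iota[f_j(y_j)]=f_j(a_j)+\mathbb E_\iota[h_j(y_j)]$. The lemma thus reduces to
$$\sum_{j=1}^k\mathbb E_\iota[h_j(y_j)]\le b+40k^3\delta.\tag{6}$$

**Step 2: Moving the linear parts into the noise.** For $1\le j\le k+1$, put
$$\mu_j\doteq\sum_{i<j}g_i,\qquad\gamma_j\doteq\gamma_{\mu_j},\qquad\varphi_j\doteq\phi_{W_n+h_1+\dots+h_{j-1}},\qquad X_j\doteq\nabla\varphi_j.$$
Up to a constant, $V_j$ equals $W_n+\sum_{i<j}h_i+\langle\mu_j,\cdot\rangle$. Hence $x_{V_j}(p)=X_j(p+\mu_j)$, and
$$a_j=\int X_j\,\gamma_j,\qquad b_j=\int h_j(X_j)\,\gamma_j.$$

For $j\le k$, let $\rho_j\doteq\varphi_{j+1}-\varphi_j$. It is nonnegative because $h_j\ge0$. Evaluating the objective of $\varphi_{j+1}$ at $X_j$ shows that $\rho_j\le h_j(X_j)$. Thus
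$$0\le\rho_j\le4,\qquad\int\rho_j\,\gamma_j\le b_j.$$

Put $D_i\doteq\gamma_{i+1}-\gamma_i=-\int_0^1\partial_{g_i}\gamma_{\mu_i+rg_i}\,dr$. All the means involved lie on a path of length at most $k$. Lemma 11 and the convexity of $x\mapsto(|x|-y)_+$ give, for all $i,j\in[k]$ and unit vectors $v$,
$$\int\Big(|D_i|-\frac{\gamma_j}{10k}\Big)_+\le\delta,\qquad\int\Big(|\partial_v\gamma_{i+1}|-\frac{\gamma_j}{10k}\Big)_+\le\delta,\qquad\int\Big(|\partial_vD_i|-\frac{\gamma_j}{100k^2}\Big)_+\le\delta.\tag{7}$$

**Step 3: Expressing every increment through the minimizers of round $j$.** For $i,j\in[k]$, we have the identity
$$a_{i+1}-a_i=\int X_j\,D_i+e_{ij},\qquad e_{ij}\doteq\int(\nabla\rho_i)\,\gamma_{i+1}+\int\nabla(\varphi_i-\varphi_j)\,D_i.$$
The functions $\rho_i$ and $\varphi_i-\varphi_j$ are bounded and have bounded gradients, so we may integrate by parts. Also $|\varphi_i-\varphi_j|\le\sum_{m=1}^k\rho_m$. For every unit vector $v$, this gives
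$$|\langle v,e_{ij}\rangle|\le\int\rho_i\,|\partial_v\gamma_{i+1}|+\sum_{m=1}^k\int\rho_m\,|\partial_vD_i|\le\frac{b_i}{10k}+4\delta+\frac b{100k^2}+4k\delta.$$
The last step applies (7) with reference density $\gamma_i$ in the first integral, and $\gamma_m$ in the $m$-th term of the sum. Consequently,
$$\sum_{i=1}^k\|e_{ij}\|\le\frac{0.11\,b}k+8k^2\delta.\tag{8}$$

**Step 4: The extrapolated point is nearly an average of minimizers.** Fix $j$, and let $\omega_i\doteq(k\mathbf 1\{\iota=i\}-1)\mathbf 1\{i<j\}$. Then $\sum_i|\omega_i|\le2k$ always, and $\mathbb E_\iota|\omega_i|\le2$. With $\nu\doteq\sum_i\omega_iD_i$, which has integral zero,
$$y_j=a_j+\sum_i\omega_i(a_{i+1}-a_i)=a_j+\int(X_j-a_j)\,\nu+\sum_i\omega_ie_{ij}.$$

Let $\nu'$ be $\nu$ clipped pointwise to $[-\gamma_j/5,\gamma_j/5]$. The first bound in (7) gives $\int|\nu-\nu'|\le2k\delta$. The function $\tilde\nu\doteq\nu'+\gamma_j/5$ satisfies $0\le\tilde\nu\le0.4\,\gamma_j$. Therefore
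$$\tilde y\doteq a_j+\int(X_j-a_j)\,\tilde\nu$$
is an average of $a_j$ and values of $X_j$. Since $h_j(a_j)=0$, Jensen's inequality gives
$$h_j(\tilde y)\le\int h_j(X_j)\,\tilde\nu\le0.4\,b_j.$$

Because $\int(X_j-a_j)\gamma_j=0$ and $\|X_j-a_j\|\le2$, we also have
$$\|y_j-\tilde y\|\le4k\delta+\sum_i|\omega_i|\,\|e_{ij}\|.$$
Now use the $2$-Lipschitz property of $h_j$, take the expectation over $\iota$, and apply (8):
$$\mathbb E_\iota[h_j(y_j)]\le0.4\,b_j+8k\delta+4\sum_i\|e_{ij}\|\le0.4\,b_j+\frac{0.44\,b}k+40k^2\delta.$$
Summing over $j$ gives $0.84\,b+40k^3\delta$, which proves (6). ∎

### C.2 Proof of Theorem 2

Here we analyze exact centers. We show that moves have length at most $3k\eta$ and that
$$\mathbb E[\mathcal R^0_I]\le4\Lambda(1+P_I)+\eta|I|.\tag{9}$$
Appendix E then accounts for estimating the centers.

**Moves.** By Lemma 10(a), $\|a_{j+1}-a_j\|\le\eta$. So the move inside a block has length at most $k\eta$. At the end of the block, both the current action and $a_{k+1}$ are within $k\eta$ of $a_1$. By Lemma 10(b), the next action $a(W_{n+1})$ is within $2\delta^2\le\eta$ of $a_{k+1}$. The move between blocks therefore has length at most $3k\eta$.

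**Regret.** Fewer than $2k$ rounds of $I$ lie outside the complete blocks contained in $I$. They contribute at most $4k$. If there is no complete block, we are done. Otherwise, let the complete blocks be $n_1,\dots,n_2$.

By Lemmas 1 and 10, the expected loss in block $n$ is at most
$$\Phi(W_{n+1})-\Phi(W_n)+k\eta+40k^3\delta+2k\delta^2.$$
There are at most $T/k$ such blocks, and $42T^3\delta\le1$. Their total expected loss is therefore at most
$$\Phi(W_{n_2+1})-\Phi(W_{n_1})+\eta|I|+1.$$

Let $H_n$ be the sum of the losses in block $n$, and let $\bar u_n$ be the comparator in its first round. We have $\mathbb E[p]=0$ and $\mathbb E\|p\|\le\sigma\sqrt d$, and $W_{n_1}$ is $\Lambda$-Lipschitz. Hence
$$\Phi(W_{n_2+1})\le W_{n_2+1}(\bar u_{n_2})+\frac1{2\eta},\qquad\Phi(W_{n_1})\ge W_{n_1}(\bar u_{n_1})-2\Lambda-\sigma\sqrt d.$$
Iterating the inequality $W_{n+1}(x)\le W_n(\bar u_n)+H_n(\bar u_n)+\Lambda\|x-\bar u_n\|$ now yields
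$$\Phi(W_{n_2+1})-\Phi(W_{n_1})\le\sum_{n=n_1}^{n_2}H_n(\bar u_n)+\Lambda P_I+3\Lambda.$$
Replacing $\bar u_n$ by $u_t$ within each block changes the comparator's loss by at most $kP_I$ in total. Since $4k+1\le\Lambda$, (9) follows. ∎

### C.3 Proof of Corollary 4

Let $k=s/\eta$, which is an integer in $[T]$.

If $s\le d^{-1/2}$, apply Theorem 2 with step size $\eta/8$. Moves have length at most $k\eta/2=s/2$. Since $k\sqrt d\le1/\eta$, we have $\Lambda\le(8+20\ell+20\ell^2)/\eta\le CL/\eta$. This gives the regret bound.

If $s>d^{-1/2}$, run the iteration $y_{t+1}=\Pi(y_t-\frac\eta2g_t)$ in the background, where $g_t$ is a subgradient of $f_t$ at $y_t$ of norm at most one. As in [2],
$$f_t(y_t)-f_t(u_t)\le\frac{\|y_t-u_t\|^2-\|y_{t+1}-u_t\|^2}\eta+\frac\eta4.$$
These bounds sum over $I$ to at most $4(1+P_I)/\eta+\eta|I|/4$. Use the same randomly shifted blocks as Algorithm 1, and play throughout each block the iterate from its first round. Moves have length at most $s/2$, and the extra loss is at most $s/2\le\pi(\eta,s)$ per round.

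In both cases, any $k$ consecutive rounds meet at most two blocks, so they contain at most four moves. Over the random shift and the hidden rounds, a given round starts a block with probability $1/k$, and is round $\iota+1$ of its block with probability at most $1/k$. ∎

## D Proofs for the meta-learner

### D.1 The interpolation weights

Fix a level $i$ and omit its index from $v,w,r,U,U'$. Condition on all randomness except $(U,U')$. This fixes the sequences $v_t$, $r_t$, $x^i_t$ and $z^{i-1}_t$.

Put $\beta=\eta_i/(16N)$. Since $|r_t|\le20$, we have $\theta_i|r_t|\le\beta$. Hence
$$|v_{t+1}-v_t|\le\beta v_t,\qquad|\ln(v_{t+1}/v_t)|\le2\beta.$$
As $2\beta k_i\le1/8$, the value $v_t$ varies by a factor of at most $2$ over any $k_i$ consecutive rounds.

The function $F(v,U)$ is nondecreasing in $v$ and $2$-Lipschitz in $\ln v$. Its change in one round is thus at most $4\beta\le\tau_i$. By monotonicity, the expected absolute change equals $|v_{t+1}-v_t|$. Rounding with the offset $U'$ is unbiased and maps $0$ to $0$. It separates two numbers at distance $\Delta\le\tau_i$ with probability $\Delta/\tau_i$, and then by exactly $\tau_i$. Therefore
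$$\mathbb E[w_t]=v_t,\qquad\Pr(w_t>0)\le2v_t,\qquad|w_{t+1}-w_t|\le\tau_i,\qquad\Pr(w_{t+1}\ne w_t)\le\frac{v_t}{4k_i}.\tag{10}$$

### D.2 Proof of Lemma 6

Let $s^*$ be the largest $s_i$ among the levels active in round $t$, or $0$ if there are none. We have
$$z^i_t-z^i_{t-1}=(1-w^i_t)(z^{i-1}_t-z^{i-1}_{t-1})+w^i_t(x^i_t-x^i_{t-1})+(w^i_t-w^i_{t-1})(x^i_{t-1}-z^{i-1}_{t-1}).$$
The last two terms vanish unless level $i$ is active. Their norms are therefore at most $w^i_ts^*/2$ and $s^*/(2N)$, by laziness and (10). Induction on $i$ gives
$$\|z^i_t-z^i_{t-1}\|\le\frac{s^*}2+\frac{i\,s^*}{2N}.$$
The master thus moves by at most $s^*$ and pays at most $c(s^*)$. ∎

### D.3 Proof of Lemma 7

We repeatedly use $c(s_i)/k_i\le\pi_i\le1$. In a given round, the base learner moves with probability at most $2/k_i$, and the weight changes with probability at most $1/(4k_i)$. This proves (2).

Now condition as in D.1. Split $I$ into windows of $k_i$ rounds and one shorter remainder. Each piece contains at most four moves of $x^i$. In a full window, $\Pr(w_t>0)\le2v_t$ is at most four times the window average of $v$. Adding the weight changes, we obtain
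$$\mathbb E[A^i_I]\le c(s_i)\Big(\frac{17}{k_i}\sum_{t\in I}v_t+4\Big)\le17\pi_i\sum_{t\in I}v_t+\frac4{\eta_i}.$$
Convexity and $\mathbb E[w_t]=v_t$ then give
$$\mathbb E[\mathcal L_I(z^i)+A^i_I]\le\mathcal L_I(z^{i-1})+\sum_{t\in I}v_tr_t+\frac4{\eta_i}.\tag{11}$$
We bound the middle sum in two ways.

**Comparison with the slower levels.** If $v_t(1-\theta_ir_t)\ge1/T$, then $\theta_iv_tr_t\le v_t-v_{t+1}$. Otherwise $v_{t+1}\le v_t\le2/T$, and so $v_tr_t\le40/T$. Summing gives
$$\sum_{t\in I}v_tr_t\le1/\theta_i+40.$$
Together with (11), this proves (3) after removing the conditioning.

**Comparison with the base learner.** Let $\Psi(v)=v-\ln v$. Projection onto $[1/T,1]$ does not increase $\Psi$, and $\Psi$ varies by at most $\ln T$ on that interval. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\Psi(v_{t+1})-\Psi(v_t)\le\theta_i(1-v_t)r_t+400\,\theta_i^2.$$
It follows that
$$\sum_{t\in I}v_tr_t\le\sum_{t\in I}r_t+\frac{\ln T}{\theta_i}+400\,\theta_i|I|.$$
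Here $\sum_{t\in I}r_t=\mathcal L_I(x^i)-\mathcal L_I(z^{i-1})+17\pi_i|I|$, and $\theta_i\le\eta_i\le\pi_i$. Substituting into (11) and removing the conditioning proves (4). ∎

## E Estimating the centers

Algorithm 1 needs only the centers $a_1$, $a_\iota$ and $a_{\iota+1}$ in each block, so at most $3T$ centers in total. We estimate each to accuracy $\varepsilon\doteq\eta/(6k)\ge1/(48T^2)$.

**One perturbed minimizer.** Unroll the work function in block $n$, with $H_m$ the sum of the losses in block $m$. The point $x_{V_j}(p)$ is the last component of any minimizer, over $(q_1,\dots,q_n)\in\mathcal X^n$, of the convex function
$$\sum_{m<n}\big(H_m(q_m)+\Lambda\|q_{m+1}-q_m\|\big)+\sum_{i<j}f_i(q_n)+\frac{\|q_n\|^2}{2\eta}+\langle p,q_n\rangle.$$
For $\|p\|\le\Lambda$, its Lipschitz constant and the diameter of $\mathcal X^n$ are polynomial in $d$ and $T$. The projected subgradient method therefore reaches objective error $\varepsilon^2/(18\eta)$ in polynomial time. Minimizing out $q_1,\dots,q_{n-1}$ leaves a $1/\eta$-strongly convex function of $q_n$. So the last component returned is within $\varepsilon/3$ of $x_{V_j}(p)$.

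For $\|p\|>\Lambda$, which has probability at most $\delta^2$, return a fixed point of $\mathcal X$.

**Averaging.** The returned point has bias at most $\varepsilon/3+2\delta^2\le2\varepsilon/3$ as an estimate of $a_j$. Average $\lceil27T^2/\varepsilon^2\rceil$ independent copies. By Chebyshev's inequality, the average is more than $\varepsilon/3$ from its mean with probability at most $1/(3T^2)$. Hence all estimates are $\varepsilon$-accurate with probability at least $1-1/T$.

**The implemented learner.** Run Algorithm 1 with these estimates. Allow moves only in its two designated rounds per block, and skip any proposed move longer than $4k\eta$. The restrictions on moves in Theorem 2 then hold surely.

When all estimates are accurate, each action is within $(2k+1)\varepsilon\le\eta/2$ of the exact one. Proposed moves then have length at most $3k\eta+\eta\le4k\eta$, so none is skipped. The expected regret on $I$ therefore exceeds (9) by at most $\eta|I|/2+2$. Since $\Lambda\ge2$, this completes the proof of Theorem 2. ∎
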